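\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\D}{\mathcal{D}_n}
\newcommand{\ba}{\mathbf{a}}

\title{Adaptation to the spectrum and to the detector efficiency in quantum homodyne tomography with noisy data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate a quantum state from $n$ homodyne measurements with efficiency $0<\eta\le1$, when its matrix entries are bounded by $Ce^{-B(j+k)^{r/2}}$ and $(C,B,r)$ is unknown. We construct one estimator that adapts both to these parameters and to the eigenvalues of the state. On the whole class it attains the rates stated by Alquier, Meziani and Peyr\'e, with smaller logarithmic factors. At every state of finite rank, pure states included, it converges as if the noise variance were halved. For $r=2$ and $\gamma=(1-\eta)/(4\eta)$, the exponent of the squared $\ell_2$ error rises from $B/(B+4\gamma)$ to $B/(B+2\gamma)$. For $r<2$ we determine the minimax rate, on the logarithmic scale, as a function of the smallest non-zero eigenvalue, and the estimator attains it. When $\eta>1/2$, the same rates hold without knowledge of $\eta$ for a family of states that contains all non-coherent pure states of the class.
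\end{abstract}

\section{Introduction}

Recovering the state of a light beam from an inefficient homodyne detector requires both a Radon inversion and a Gaussian deconvolution. We show that the positivity of a quantum state can offset a large part of the deconvolution, and can even reveal the noise level. We first recall the few physical notions that are needed; see \cite{Leo,AGG} for a full account.

\subsection{Physical background}

A state of monochromatic light is a positive operator $\rho$ of trace one on $\mathbb L_2(\mathbb R)$. It is \emph{pure} if it has rank one, that is, if $\rho=ff^*$ for a unit vector $f$. Its density matrix is $\rho_{j,k}=\langle\psi_j,\rho\psi_k\rangle$, where $(\psi_j)_{j\ge0}$ is the Fock basis of Hermite functions. We write $\|A\|_2^2=\sum_{j,k}|A_{j,k}|^2$.

Let $\mathbf Q$ be multiplication by $x$, let $\mathbf P=-i\,d/dx$, and let $\ba=(\mathbf Q+i\mathbf P)/\sqrt2$. The eigenvectors $e_\alpha=e^{-|\alpha|^2/2}\sum_k\alpha^k\psi_k/\sqrt{k!}$ of $\ba$ are the \emph{coherent} vectors. Quantum homodyne tomography (QHT) measures $\mathbf X_\phi=\mathbf Q\cos\phi+\mathbf P\sin\phi$. The ideal outcome has characteristic function $t\mapsto\Tr(\rho e^{it\mathbf X_\phi})$.

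\subsection{Statistical model}

Let $\Phi$ be uniform on $[0,\pi]$, let $X$ be the ideal outcome at phase $\Phi$, and let $\xi$ be an independent standard Gaussian variable. We observe $n\ge3$ independent copies $(Y_m,\Phi_m)$ of $(Y,\Phi)$, where
\[
Y=\sqrt\eta\,X+\sqrt{(1-\eta)/2}\;\xi .
\]
Thus $Y/\sqrt\eta-X$ has variance $2\gamma$, with $\gamma=\gamma(\eta)=(1-\eta)/(4\eta)$. The efficiency $\eta\in(0,1]$ is known, except in Theorem~\ref{th.eta}. For $C\ge1$, $B>0$ and $0<r\le2$, put
\[
\R(C,B,r)=\{\rho\text{ state}:\ |\rho_{j,k}|\le Ce^{-B(j+k)^{r/2}}\text{ for all }j,k\}.
\]
For $0<\lambda\le1$, let $m_\lambda(\rho)$ be the sum of the eigenvalues of $\rho$ that are strictly smaller than $\lambda$, and put
\[
\R_\lambda(C,B,r)=\{\rho\in\R(C,B,r):\ m_\lambda(\rho)=0\}.
\]
The case $\lambda=1$ gives the pure states of the class. The union over $\lambda>0$ gives its states of finite rank. None of $C,B,r,\lambda$ is available to the estimator.

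\subsection{Outline of the results}

Aubry, Butucea and Meziani \cite{ABM} gave upper bounds over these decay classes for known $(B,r)$. Alquier, Meziani and Peyr\'e \cite{AMP} stated the same rates, up to logarithmic factors, for an adaptive thresholding estimator when $\eta>1/2$ is known. Their Theorem~2.1 is the result we improve. Their second theorem, on pure states, covers the Fock states $\psi_j\psi_j^*$. Minimax and adaptive results over smoothness classes of Wigner functions are in \cite{BGA,LMP}. Naulet and Barat \cite{NB} obtained non-adaptive posterior contraction rates over a related class of pure states with $r<1$, and observed that these coincide with upper bounds for general states.

In finite dimension, adaptation to the rank was studied in \cite{ABHMM,BGK}. The idea that positivity can replace a rank constraint is taken from \cite{KKD,KKRT}. In those models low rank improves the dependence on the dimension. Here it changes the exponent of the rate. Deconvolution with an unknown noise level was studied in \cite{BM}, where the rates are logarithmic, and in \cite{SVB}, where the noise level is identified through the vanishing of the target distribution. Our estimator of $\eta$ is a quantum analogue of the latter idea.

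Section~\ref{sec.main} defines the estimator and states an oracle inequality, the resulting rates, lower bounds, and the extension to unknown efficiency. Section~\ref{sec.ex} evaluates the exponents on examples. All proofs are in the Appendix.

\section{Density matrix estimation}\label{sec.main}

\subsection{Laguerre transform of the density matrix}

For each $l\ge0$, the Laguerre functions
\[
\ell_k^l(x)=\sqrt{k!/(k+l)!}\;x^{l/2}e^{-x/2}L_k^l(x),\qquad k\ge0,
\]
form an orthonormal basis of $\mathbb L_2(0,\infty)$. For a matrix $A$ and $l\in\mathbb Z$, put
\begin{equation}\label{eq.F}
F_lA=\sum_{j-k=l}A_{j,k}\,\ell^{|l|}_{j\wedge k},\qquad\text{so that}\qquad \|A\|_2^2=\sum_l\int_0^\infty|F_lA|^2 .
\end{equation}
For $t\ge0$ one has $\langle\psi_k,e^{it\mathbf X_\phi}\psi_j\rangle=i^{|j-k|}e^{i(k-j)\phi}\ell_{j\wedge k}^{|j-k|}(t^2/2)$, see \cite{CG}. This gives the Fourier series
\begin{equation}\label{eq.series}
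\Tr(\rho e^{it\mathbf X_\phi})=\sum_l i^{|l|}e^{-il\phi}F_l\rho(t^2/2),\qquad \phi\in[0,2\pi].
\end{equation}
In particular $|F_l\rho|\le1$. Define
\[
\hat G_l(s)=\frac1n\sum_{m=1}^ne^{il\Phi_m}\cos\Big(\sqrt{2s}\,Y_m-\frac{|l|\pi}2\Big),\qquad \hat F_l(x)=e^{2\gamma x}\hat G_l(x/\eta).
\]
From \eqref{eq.series} and $\mathbf X_{\phi+\pi}=-\mathbf X_\phi$ we get
\begin{equation}\label{eq.G}
\E\hat G_l(s)=G_l^{\eta,\rho}(s):=e^{-(1-\eta)s/2}F_l\rho(\eta s),\qquad \E\hat F_l=F_l\rho .
\end{equation}

\subsection{Estimation procedure}

Fix a tolerance $\varepsilon\in(0,1)$. For an integer $N\ge1$ and a family $F=(F_l)_l$, let
\[
|F|_N^2=\sum_{|l|<N}\int_0^N|F_l|^2,\qquad \kappa_N=2N\int_0^Ne^{4\gamma x}dx,
\]
\[
\delta_N=\sqrt{\kappa_N/n}\,\Big(1+\sqrt{2\log(2N^2/\varepsilon)}+\sqrt{\log\log n}\Big).
\]
The states that fit the data form the convex set
\[
\D=\{\sigma\text{ state}:\ |F\sigma-\hat F|_N<\delta_N\text{ for all }N\le\sqrt n\}.
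\]
We now attach a cost to each state. Let $V_N=\{(j,k):\sqrt{j+1}+\sqrt{k+1}\le\sqrt N\}$. For $J\in\{1,2,\dots,\infty\}$, put
\[
b_{J,N}(\sigma)^2=\sum_{(j,k)\notin V_N,\ j\wedge k<J}|\sigma_{j,k}|^2 .
\]
This bias term involves only the first $J$ rows and columns. For finite $J$, let $S_J$ be the orthogonal projection onto the span of $(\psi_j)_{j\ge J}$, and put
\[
\mathcal K_J=\{\Pi:\ 0\le\Pi\le I,\ \|S_J\Pi\|_2\le1/20\},\qquad s_J(\sigma)=\inf_{\Pi\in\mathcal K_J}\big(1-\Tr\Pi\sigma\big),
\]
\[
J'=4J+8\lceil7J^{2/3}\rceil,\qquad w_J=\sqrt J\,\delta_{J'} .
\]
Set $s_\infty=w_\infty=0$. The cost is
\[
\mathcal E_{J,N}(\sigma)=b_{J,N}(\sigma)+s_J(\sigma)+w_J+\delta_N .
\]
Let $\mathcal I$ be the set of pairs $(J,N)$ such that $N\le\sqrt n$, and $J\le\sqrt n$ or $J=\infty$. The estimator is built in two steps.
\begin{enumerate}
\item For each $(J,N)\in\mathcal I$, choose $\hat\rho_{J,N}\in\D$ with $b_{J,N}(\hat\rho_{J,N})<\inf_{\D}b_{J,N}+\delta_N$.
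\item Let $(\hat J,\hat N)$ minimize $\mathcal E_{J,N}(\hat\rho_{J,N})$ over $\mathcal I$, and put $\tilde\rho=\hat\rho_{\hat J,\hat N}$.
\end{enumerate}
If $\D$ is empty, put $\tilde\rho=\psi_0\psi_0^*$. The first step and the evaluation of $s_J$ are convex problems. All inequalities defining $\hat\rho_{J,N}$ are strict, so it can be picked from a fixed countable dense set of states, which makes $\tilde\rho$ measurable. The selection rule is in the spirit of Lepski's method \cite{Lep}.

\subsection{Main results}

We start with an oracle inequality that needs no assumption on the state.

\begin{proposition}\label{prop}
For every state $\rho$ and every $\eta\in(0,1]$, with probability at least $1-\varepsilon$,
\[
\|\tilde\rho-\rho\|_2\le126\min_{(J,N)\in\mathcal I}\mathcal E_{J,N}(\rho).
\]
\end{proposition}

The proof is in Appendix~\ref{app.prop}. To state the rates for $\eta<1$, let $u\in[0,1/2]$ and $\omega(u)=u^2+(1-u)^2$. Let $N_u>0$ solve
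\[
4\gamma N_u+2B\big(\omega(u)N_u\big)^{r/2}=\log n,
\]
and put
\[
\varphi_n(u)=\exp\big\{-2B(\omega(u)N_u)^{r/2}\big\},\qquad \lambda_n(u)=\exp\big\{-B(2u^2N_u)^{r/2}\big\}.
\]
Up to logarithmic factors, the rate stated in \cite{ABM,AMP} for $1/2<\eta<1$ is $\varphi_n(1/2)$. Replacing $\gamma$ by $\gamma/2$ in that rate gives $\varphi_n(0)$. Explicitly,
\begin{align*}
r=2:&\qquad \varphi_n(1/2)=n^{-\frac B{B+4\gamma}},\qquad\varphi_n(0)=n^{-\frac B{B+2\gamma}},\\
r<2:&\qquad \log\varphi_n(u)\sim-2B\Big(\frac{\omega(u)\log n}{4\gamma}\Big)^{r/2}.
\end{align*}
Below, $c$ denotes positive constants that may change from one occurrence to the next. These constants, the $o(1)$ terms and the meaning of ``$n$ large'' may depend on $C,B,r,\eta,\varepsilon,\lambda,u$, but not on $\rho$.

\begin{theorem}\label{th.up}
For $n$ large and every $\rho\in\R(C,B,r)$, the following bounds hold with probability at least $1-\varepsilon$.
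\begin{itemize}
\item[(a)] If $0<\eta<1$, then, with $\theta=B/(B+4\gamma)$,
\[
\|\tilde\rho-\rho\|_2^2\le c\,\varphi_n(1/2)\times
\begin{cases}(\log n)^{2-3r/4},&r<2,\\ (\log n)^{(1+\theta)/2}(\log\log n)^\theta,&r=2.\end{cases}
\]
\item[(b)] If $0<\eta<1$ and $\lambda\in(0,1]$, then
\[
\|\tilde\rho-\rho\|_2^2\le c\,\varphi_n(0)\,(\log n)^{1-r/2}\,e^{c(\log n)^{(r-1)/2}}+c\,m_\lambda(\rho)^2 .
\]
The last term vanishes on $\R_\lambda(C,B,r)$, in particular for pure states.
\item[(c)] If $0<\eta<1$, $u\in[0,1/2]$ and $\rho\in\R_{\lambda_n(u)}(C,B,r)$, then
$\|\tilde\rho-\rho\|_2^2\le\varphi_n(u)^{1-o(1)}$.
\item[(d)] If $\eta=1$, then $\|\tilde\rho-\rho\|_2^2\le c\,n^{-1}(\log n)^{4/r}\log\log n$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app.up}. Parts (a) and (d) cover the three cases of \cite[Theorem~2.1]{AMP}, where the powers of $\log n$ are $2-r/2$, $1$ and $20/(3r)$. They need neither $\eta>1/2$ nor prior lower bounds on $B$ and $r$. The main gain is in (b) and (c). At finite rank it is a power of $n$ when $r=2$. When $r<2$, the earlier rate is raised to the power $2^{r/2}-o(1)$.

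The shape of $V_N$ explains this gain. The data resolve the entries in $V_N$ with a variance of about $e^{4\gamma N}/n$. This region reaches $j+k\approx N/2$ on the diagonal, but $j+k\approx N$ on the first rows and columns. For a state of finite rank, these rows and columns control all the other entries.

We do not use the bound $\sum_{j+k\le M}\|f^\eta_{j,k}\|_\infty^2\le cM^{1/3}e^{8\gamma M}$ on the pattern functions \cite[Lemma~5]{ABM}, on which the proof in \cite{AMP} relies. That bound cannot hold as stated, because for $1/2<\eta<1$
\[
|f_{k,k}^\eta(0)|=\Big|\int_0^\infty e^{-(1/2-2\gamma)x}L_k^0(x)\,dx\Big|=\frac2{1-4\gamma}\Big(\frac{1+4\gamma}{1-4\gamma}\Big)^k
\]
and $(1+4\gamma)/(1-4\gamma)>e^{8\gamma}$.

We turn to optimality. Call $a_n$ a \emph{lower bound} over sets of states $\mathcal C_n$ if, for $n$ large, every estimator $\check\rho$ satisfies $\sup_{\rho\in\mathcal C_n}\mathbb P_\rho(\|\check\rho-\rho\|_2^2\ge a_n)\ge1/4$.

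\begin{theorem}\label{th.low}
Let $0<\eta<1$, $C\ge1$ and $B>0$.
\begin{itemize}
\item[(a)] Let $r<2$ and $u\in[0,1/2]$. Then $\varphi_n(u)^{1+o(1)}$ is a lower bound over the states of rank at most two in $\R_{\lambda_n(u)}(C,B,r)$. If $r\le2/3$, then $c\,\varphi_n(0)$ is a lower bound over $\R_1(C,B,r)$.
\item[(b)] Let $r=2$ and $B'=B+\log\cosh B$. Then
\[
c\,n^{-\frac{2B}{2B+\log(1+4\gamma)}}\qquad\text{and}\qquad c\,(\log n)^{-1/2}\,n^{-\frac{B'}{B'+\log(1+4\gamma)}}
\]
are lower bounds over $\R_1(C,B,2)$ and $\R(C,B,2)$ respectively.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app.low}. For $r<2$, the estimator therefore attains the exact leading constant in the exponent, for all $(C,B,r,u)$ simultaneously. What governs the rate is the smallest non-zero eigenvalue: on this scale, rank two with no bound on that eigenvalue is as hard as the whole class. For pure states and $r\le2/3$, the bounds agree up to a power of $\log n$.

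For $r=2$ our upper and lower exponents do not coincide, and we do not claim that either is exact. For pure states they differ only through the replacement of $4\gamma$ by $\log(1+4\gamma)$. Moreover, whenever $2\gamma B'<B\log(1+4\gamma)$, our rate at finite rank is polynomially faster than the minimax rate of the whole class. For $\eta=0.9$ this holds for all $B\le6$.

Finally, suppose that $\eta\in(1/2,1]$ is unknown and that two independent samples of size $n$ are available. Put
\[
\|G\|_*^2=\sum_l2^{-|l|}\int_0^\infty\frac{|G_l(s)|^2}{(1+s)^2}\,ds,\qquad t_n=\frac{2+2\sqrt{2\log(1/\varepsilon)}}{\sqrt n}.
\]
With $\hat G$ computed from the first sample, call $\beta\in[1/2,1]$ \emph{compatible} if $\|\hat G-G^{\beta,\sigma}\|_*<t_n$ for some state $\sigma$. Let $\hat\eta$ be the infimum of the compatible values, or $1$ if there are none. Compute $\tilde\rho$ from the second sample, with $\hat\eta$ in place of $\eta$. For an integer $d$ and $\mu>0$, consider the condition
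\begin{equation}\label{eq.Z}
\rho v=0\ \text{ and }\ \langle\ba^*v,\rho\,\ba^*v\rangle\ge\mu\quad\text{for some unit vector }v\in\operatorname{span}(\psi_0,\dots,\psi_d).
\end{equation}

\begin{theorem}\label{th.eta}
Let $\eta\in(1/2,1]$ and let $\rho\in\R(C,B,r)$ satisfy \eqref{eq.Z}. For $n$ large, with probability at least $1-2\varepsilon$,
\[
0\le\eta-\hat\eta\le c/\sqrt n,
\]
and $\tilde\rho$ satisfies the bounds of Theorem~\ref{th.up}. The constants and the threshold on $n$ now depend also on $(d,\mu)$.

Moreover, let $\rho\in\R(C,B,r)$ have finite rank. If its range is not stable under $\ba$, then \eqref{eq.Z} holds for some $(d,\mu)$. If its range is stable under $\ba$ and $\eta<1$, then $\eta$ is not identifiable, even among states of the same rank.
\end{theorem}

The proof is in Appendix~\ref{app.eta}. Among pure states, only the coherent ones are excluded.

\section{Examples}\label{sec.ex}

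A squeezed vacuum with squeezing parameter $s>0$ is pure and belongs to $\R_1(1,B,2)$ with $B=\frac12\log\coth s$. A squeezing of 10~dB gives $B\approx0.1$. This state satisfies \eqref{eq.Z} with $v=\psi_1$. The single photon and Schr\"odinger cat states are pure and not coherent, so they also fall under Theorem~\ref{th.eta}. Thermal states have full rank and fall under Theorem~\ref{th.up}(a). Table~\ref{tab} evaluates the formulas of Section~\ref{sec.main}; no simulation is involved.

\begin{table}[h]
\centering
\caption{Exponent $a$ in the squared error $n^{-a}$, for $r=2$ and $\eta=0.9$.}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
&\multicolumn{2}{c|}{Whole class}&\multicolumn{2}{c|}{Pure states}\\
$B$&stated in \cite{AMP}&limit, Thm~\ref{th.low}&attained, Thm~\ref{th.up}&limit, Thm~\ref{th.low}\\
\hline
0.05&0.310&0.327&0.474&0.487\\
0.1&0.474&0.499&0.643&0.655\\
0.5&0.818&0.855&0.900&0.905\\
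\hline
\end{tabular}
\end{table}

\appendix

\section{Proof of Proposition \ref{prop}}\label{app.prop}

\subsection{Some preliminary results}

\begin{lemma}\label{lem.dev}
With probability at least $1-\varepsilon$, for all $N\ge1$,
\[
|\hat F-\E\hat F|_N\le\delta_N-\sqrt{\kappa_N\log\log n/n}.
\]
On this event $\rho\in\D$.
\end{lemma}

\begin{proof}
The family $\hat F$ is an average of $n$ independent terms whose Hilbertian seminorm $|\cdot|_N$ is at most $\sqrt{\kappa_N}$. Hence $\E|\hat F-\E\hat F|_N\le\sqrt{\kappa_N/n}$. Changing one observation changes $|\hat F-\E\hat F|_N$ by at most $2\sqrt{\kappa_N}/n$. By the bounded differences inequality \cite{McD}, this variable exceeds its mean by more than $\sqrt{2x\kappa_N/n}$ with probability at most $e^{-x}$. Take $x=\log(2N^2/\varepsilon)$ and sum over $N$.
\end{proof}

The next lemma is an infinite--finite range inequality of the kind developed by Mhaskar and Saff \cite{MS} and by Levin and Lubinsky \cite{LL}. We include a proof, following their conformal mapping approach, because we need the explicit endpoint.

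\begin{lemma}\label{lem.range}
Let $k,l\ge0$ be integers, let $P$ be a polynomial of degree at most $k$, and let $f(x)=P(x)x^{l/2}e^{-x/2}$. With $x_+=(\sqrt{k+l+1}+\sqrt{k+1})^2$,
\[
\int_{x_+}^\infty|f|^2\le\int_0^{x_+}|f|^2 .
\]
\end{lemma}

\begin{proof}
Treating real and imaginary parts separately, we may take $P$ real. Put $\alpha=\sqrt{k+l+1}$, $\beta=\sqrt{k+1}$, $x_-=(\alpha-\beta)^2$ and $x(z)=(\alpha+\beta z)(\alpha+\beta/z)$. The function
\[
h(z)=z^kP(x(z))\,(\alpha+\beta z)^l\,e^{-(\alpha^2+\beta^2)/2-\alpha\beta z}
\]
is entire and real on $\mathbb R$. For $|z|=1$ we have $x(z)\in[x_-,x_+]$ and $|h(z)|=|f(x(z))|$. For $z=e^{-s}$ with $s>0$ we have $x=x(z)>x_+$ and $|f(x)|=z|h(z)|e^{\Psi(s)}$, where
\[
\Psi(s)=\beta^2s+\frac l2\log\frac{\alpha+\beta e^s}{\alpha+\beta e^{-s}}-\alpha\beta\sinh s .
\]
Since $l=\alpha^2-\beta^2$ and $x=\alpha^2+\beta^2+2\alpha\beta\cosh s$,
\[
\Psi'(s)=\beta^2+\frac{l(x-l)}{2x}-\frac{x-\alpha^2-\beta^2}2=-\frac{(x-x_-)(x-x_+)}{2x}\le0 .
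\]
As $\Psi(0)=0$, we get $\Psi\le0$. A change of variables and Cauchy's theorem on the upper half disc give
\[
\int_{x_+}^\infty f^2\le\alpha\beta\int_{-1}^1h(z)^2(1-z^2)\,dz\le2\alpha\beta\int_0^\pi|h(e^{it})|^2\sin t\,dt=\int_{x_-}^{x_+}f^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem.loc}
(i) If $A$ is supported in $V_N$, then $\|A\|_2\le\sqrt2\,|FA|_N$.

\noindent(ii) If $A$ is supported in $\{j,k<J\}$, then $\sum_l\int_{J'}^\infty|F_lA|^2\le\|A\|_2^2/(400J)$.
\end{lemma}

\begin{proof}
In case (i), $F_lA=0$ for $|l|\ge N$. Lemma~\ref{lem.range} applies to each non-zero $F_lA$ with $x_+\le N$, and we conclude by \eqref{eq.F}.

In case (ii), let $m=\lceil7J^{2/3}\rceil$, so that $J'=4(J+2m)$. Lemma~\ref{lem.range} applies to $x^mF_lA(x)$ with $x_+\le4(J+m)$. Hence
\[
\int_{J'}^\infty|F_lA|^2\le\Big(\frac{J+m}{J+2m}\Big)^{2m}\int_0^\infty|F_lA|^2 .
\]
The factor is at most $e^{-2m^2/(J+2m)}\le e^{-6.5J^{1/3}}\le1/(400J)$.
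\end{proof}

Positivity enters in the following stability bound. Only one of the two states needs a small value of $s_J$.

\begin{lemma}\label{lem.stab}
Let $\rho,\sigma\in\D$ and $\Delta=\sigma-\rho$. For finite $J$ and $\Pi\in\mathcal K_J$,
\begin{equation}\label{eq.trace}
|\Tr\Pi\Delta|\le2w_J+\tfrac3{20}\|\Delta\|_2 .
\end{equation}
For all $(J,N)\in\mathcal I$,
\begin{equation}\label{eq.stab}
\|\Delta\|_2\le14\big(\mathcal E_{J,N}(\rho)+b_{J,N}(\sigma)\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $|F\Delta|_M\le2\delta_M$ for every integer $M\ge1$. For $M\le\sqrt n$ this follows from the definition of $\D$. For $M>\sqrt n$ it follows from $\|\Delta\|_2\le\sqrt2$ and $\kappa_M\ge2M^2$.

Write $S=S_J$ and $A=(I-S)\Pi(I-S)$. Then $\|A\|_2\le\sqrt J$ and $\|\Pi-A\|_2\le2/20$. In $\Tr A\Delta=\sum_{|l|<J}\int\overline{F_lA}\,F_l\Delta$, split the integrals at $J'$. By Cauchy--Schwarz, the first part is at most $2\sqrt J\delta_{J'}$ in modulus. By Lemma~\ref{lem.loc}(ii), the second is at most $\|\Delta\|_2/20$. This proves \eqref{eq.trace}.

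Let $R=I-\Pi$, so that $\Delta=R\Delta R+\Pi\Delta+R\Delta\Pi$. Since $\rho,\sigma\ge0$, $R^2\le R$ and $\Tr\Delta=0$,
\[
\|R\Delta R\|_2\le\Tr R\sigma+\Tr R\rho=2(1-\Tr\Pi\rho)-\Tr\Pi\Delta .
\]
Both $S\Pi\Delta S$ and $SR\Delta\Pi S$ have norm at most $\|\Delta\|_2/20$. Using \eqref{eq.trace} and taking the infimum over $\Pi$, we obtain
\begin{equation}\label{eq.corner}
\|S\Delta S\|_2\le2s_J(\rho)+2w_J+\tfrac14\|\Delta\|_2 .
\end{equation}
This also holds for $J=\infty$, with $S=0$.

Now write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ keeps the entries in $V_N$. Lemma~\ref{lem.loc}(i) gives $\|\Delta_1\|_2\le\sqrt2(2\delta_N+\|\Delta_2\|_2)$. Therefore
\[
\|\Delta\|_2\le3\delta_N+\tfrac52\|\Delta_2\|_2\le3\delta_N+\tfrac52\big(b_{J,N}(\rho)+b_{J,N}(\sigma)+\|S\Delta S\|_2\big).
\]
Insert \eqref{eq.corner} and move $\frac58\|\Delta\|_2$ to the left-hand side to get \eqref{eq.stab}.
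\end{proof}

\subsection{Proof of Proposition \ref{prop}}\label{app.det}

By Lemma~\ref{lem.dev} we may assume that $\rho\in\D$. The rest of the argument is deterministic. Fix $(J,N)\in\mathcal I$, and put $E=\mathcal E_{J,N}(\rho)$ and $\sigma=\hat\rho_{J,N}$. We have $b_{J,N}(\sigma)\le b_{J,N}(\rho)+\delta_N\le E$, so \eqref{eq.stab} gives $\|\sigma-\rho\|_2\le28E$. Then \eqref{eq.trace} gives $s_J(\sigma)\le s_J(\rho)+2w_J+5E$. Consequently
\[
\mathcal E_{\hat J,\hat N}(\tilde\rho)\le\mathcal E_{J,N}(\sigma)\le8E .
\]
Apply \eqref{eq.stab} to $\rho$ and $\tilde\rho$ with the indices $(J\wedge\hat J,N\vee\hat N)$, exchanging the roles of the two states if $\hat J<J$. Since $b_{J,N}$ is non-decreasing in $J$ and non-increasing in $N$,
\[
\|\tilde\rho-\rho\|_2\le14\big(\mathcal E_{J,N}(\rho)+\mathcal E_{\hat J,\hat N}(\tilde\rho)\big)\le126E .\tag*{$\Box$}
\]

\section{Proof of Theorem \ref{th.up}}\label{app.up}

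We bound $\mathcal E_{J,N}(\rho)$ for suitable pairs $(J,N)$, all of which lie in $\mathcal I$ for $n$ large. If $\eta<1$ and $N\le c\log n$, then
\begin{equation}\label{eq.var}
\delta_N^2\le c\,Ne^{4\gamma N}\log\log n/n .
\end{equation}
Since $N_u\asymp\log n$ and $\varphi_n(u)=e^{4\gamma N_u}/n$, the choice
\begin{equation}\label{eq.N}
N=\lfloor N_u-\gamma^{-1}\log\log n\rfloor
\end{equation}
gives $\delta_N^2\le\varphi_n(u)$ for $n$ large.

\paragraph{a) The whole class.} Take $J=\infty$. With $m=j+k+2$ and $l=j-k$,
\[
(\sqrt{j+1}+\sqrt{k+1})^2=m+\sqrt{m^2-l^2}\le2m-l^2/(2m).
\]
Hence $(j,k)\notin V_N$ forces $l^2<4m(m-N/2)$. There are no such pairs if $m\le N/2$, and at most $1+4\sqrt{m(m-N/2)}$ for each larger $m$. Lemma~\ref{lem.tail} yields
\begin{equation}\label{eq.bias}
b_{\infty,N}(\rho)^2\le c\,N^{2-3r/4}e^{-2B(N/2)^{r/2}} .
\end{equation}
For $r<2$, use \eqref{eq.N} with $u=1/2$ and note that $N_u^{r/2}-N^{r/2}\to0$. For $r=2$, insert
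\[
N=\Big\lfloor\frac1{B+4\gamma}\log\frac n{\sqrt{\log n}\,\log\log n}\Big\rfloor
\]
in \eqref{eq.var} and \eqref{eq.bias}. Both terms then have the announced order.

\paragraph{b) A fixed level $\lambda$.} Let $\Pi$ be the spectral projection of $\rho$ for $[\lambda,1]$. Then $\Pi\le\rho/\lambda$, so by Lemma~\ref{lem.tail}
\begin{equation}\label{eq.proj}
\|S_J\Pi\|_2^2=\Tr S_J\Pi\le\frac1\lambda\sum_{j\ge J}\rho_{j,j}\le\frac{c_0J}\lambda\,e^{-B(2J)^{r/2}},
\end{equation}
where $c_0$ depends only on $(C,B,r)$. Fix $J$, independent of $n$, for which the right-hand side is at most $1/400$. Then $s_J(\rho)\le m_\lambda(\rho)$ and $w_J^2\le c\log\log n/n\le\varphi_n(0)$.

Take $N$ as in \eqref{eq.N} with $u=0$. Every pair counted in $b_{J,N}$ satisfies $j\vee k>K:=(\sqrt N-\sqrt J)^2-1$. Hence
\[
b_{J,N}(\rho)^2\le2JC^2\sum_{k>K}e^{-2Bk^{r/2}}\le c\,K^{1-r/2}e^{-2BK^{r/2}} .
\]
Finally $K=N_0-O(\sqrt{\log n})$, so $K^{r/2}=N_0^{r/2}-O((\log n)^{(r-1)/2})$.

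\paragraph{c) A vanishing level.} The cases $u=0$ and $u=1/2$ follow from (b) and (a). Otherwise fix $u'\in(u,1/2)$, take $N$ as in \eqref{eq.N}, and let $J=\lfloor u'^2N\rfloor$. With $\lambda=\lambda_n(u)$ the right-hand side of \eqref{eq.proj} tends to zero, so $s_J(\rho)=0$ for $n$ large. Since $J'/N\to4u'^2<1$, we also have $w_J\le\delta_N$ for $n$ large. The function $\omega$ decreases on $[0,1/2]$, so every pair counted in $b_{J,N}$ satisfies
\[
j+k+2>N\,\omega\Big(\sqrt{(j\wedge k+1)/N}\Big)\ge N\omega(u').
\]
By Lemma~\ref{lem.tail}, $b_{J,N}(\rho)^2\le\exp\{-(2B-o(1))(\omega(u')N_u)^{r/2}\}$. Let $u'$ decrease to $u$.

\paragraph{d) The case $\eta=1$.} Here $\kappa_N=2N^2$. Take $J=\infty$ and $N=\lceil2(\log n/B)^{2/r}\rceil$. Then \eqref{eq.bias} is $o(1/n)$, while $\delta_N^2\le cN^2\log\log n/n$.\hfill$\Box$

\section{Proof of Theorem \ref{th.low}}\label{app.low}

Let $p_A$ be the density of $(Y,\Phi)$ with respect to $dy\,d\phi/\pi$ under the state $A$, extended linearly in $A$. For positive operators put $H^2(A_1,A_2)=\int(\sqrt{p_{A_1}}-\sqrt{p_{A_2}})^2$. We use Le Cam's two-point bound \cite[Chapter~2]{Tsy}: if two states satisfy $H^2(\rho_+,\rho_-)\le1/(4n)$, then $\|\rho_+-\rho_-\|_2^2/4$ is a lower bound over any set that contains them. For a function $g$ we write $g_y=g(\cdot-\sqrt2\,y)$.

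\subsection{A bound on the Hellinger distance}

The proof below combines two known devices. One is to purify the noise and optimize over the auxiliary system, as in \cite{EMD}. The other is the Powers--St\o rmer inequality \cite{PS}, which states that $\|\tau_1^{1/2}-\tau_2^{1/2}\|_2^2\le\Tr|\tau_1-\tau_2|$ for positive trace-class operators.

\begin{lemma}\label{lem.hel}
Let $q\in(0,1)$ and let $g$ be a real unit vector with $A_q=\int g(x)^2e^{2\gamma x^2/q^2}dx<\infty$. Let $f_\pm=\epsilon_1g_{-y_1}\pm i\epsilon_2g_{y_2}$, with $\epsilon_1,\epsilon_2\in(0,1]$. Then
\[
H^2(f_+f_+^*,f_-f_-^*)\le\frac{4A_q}{1-q^2}\exp\Big\{-4\gamma\,\frac{1-q}{1+q}\,(y_1+y_2)^2\Big\}.
\]
\end{lemma}

\begin{proof}
Define an isometry into $\mathbb L_2(\mathbb R^2)$ by $Tf(x,s)=f(x)e^{2i\sqrt\gamma\,xs}\psi_0(s)$. For fixed $s$, it shifts the momentum of $f$ by $2\sqrt\gamma\,s$. So measuring $\mathbf X_\phi$ on the first variable of $Tf$ gives the ideal outcome plus an independent Gaussian noise of variance $2\gamma\sin^2\phi$. Adding a further noise of variance $2\gamma\cos^2\phi$ produces $Y/\sqrt\eta$, and can only decrease the Hellinger distance.

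Before this last step, the square root of the outcome density is the $\mathbb L_2(ds)$ norm of $Tf$, written in the spectral representation of $\mathbf X_\phi$. A unitary $U$ acting on the second variable does not change this norm. The triangle inequality thus gives $H^2\le\|UTf_+-Tf_-\|^2$.

Let $\tau_1,\tau_2$ be the reduced operators of $\epsilon_1Tg_{-y_1}$ and $\epsilon_2Tg_{y_2}$ on the second variable. Take $U=I-2\Pi$, where $\Pi$ is the spectral projection of $\tau_2-\tau_1$ for $(0,\infty)$. Then
\[
H^2\le4\Tr\Pi\tau_1+4\Tr(I-\Pi)\tau_2=2\Tr\big(\tau_1+\tau_2-|\tau_1-\tau_2|\big)\le4\Tr\tau_1^{1/2}\tau_2^{1/2}.
\]
As a function of $s$, $e^{2i\sqrt\gamma xs}\psi_0(s)$ is the coherent vector $e_{i\sqrt{2\gamma}x}$. Hence $\tau_a=\epsilon_a^2D_a\tau D_a^*$ for $a=1,2$, where
\[
\tau=\int g(x)^2\,e_{i\sqrt{2\gamma}x}\,e_{i\sqrt{2\gamma}x}^*\,dx
\]
and $D_1,D_2$ are the displacement operators $e^{\alpha\ba^*-\bar\alpha\ba}$ with $\alpha=-2i\sqrt\gamma y_1$ and $\alpha=2i\sqrt\gamma y_2$. Let $\Theta=\operatorname{diag}(q^k)$. By Cauchy--Schwarz,
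\[
e_\alpha e_\alpha^*\le\|\Theta^{-1}e_\alpha\|^2\,\Theta^2\le e^{|\alpha|^2/q^2}\Theta^2 .
\]
So $\tau\le A_q\Theta^2$, and $\tau^{1/2}\le A_q^{1/2}\Theta$ because the square root is operator monotone. It remains to use the Gaussian overlap of two displaced thermal operators,
\[
\Tr(D_1\Theta D_1^*D_2\Theta D_2^*)=\frac1{1-q^2}\exp\Big\{-\frac{1-q}{1+q}\,4\gamma(y_1+y_2)^2\Big\}.\qedhere
\]
\end{proof}

\subsection{The case $r<2$}

Let $g$ and $\nu$ be given by Lemma~\ref{lem.window}. Put $R=(y^2+y'^2)^{1/2}$. Let $t$ be the distance from $(\sqrt j,\sqrt k)$ to $(|y|,|y'|)$, so that $\sqrt{j+k}\le R+t$. Property (ii) of that lemma and $\nu>r$ give, as $R\to\infty$,
\begin{equation}\label{eq.weight}
\sup_{j,k}e^{B(j+k)^{r/2}}|\langle\psi_j,g_y\rangle\langle\psi_k,g_{y'}\rangle|\le c\sup_{t\ge0}e^{B(R+t)^r-t^\nu/c}=e^{(B+o(1))R^r}.
\end{equation}
The same bound holds for $\sup_ke^{Bk^{r/2}}|\langle\psi_k,g_y\rangle|$, with $R=|y|$. If $r\le1$, subadditivity improves the right-hand side to $ce^{BR^r}$.

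Let $L=\log n/(4\gamma)$, so that $N_u\sim L$. Fix $\zeta\in(0,1)$ and put
\[
y_1=(1-\zeta)u\sqrt L,\qquad y_2=(1-u+\zeta)\sqrt L,\qquad W_{ab}=(1+\zeta)^rB(y_a^2+y_b^2)^{r/2}.
\]
Define $\epsilon_1,\epsilon_2>0$ by $\epsilon_1^2=e^{-W_{11}}$ and $\epsilon_1\epsilon_2=e^{-W_{12}}$. Concavity of $x^{r/2}$ gives $2W_{12}\ge W_{11}+W_{22}$, hence $\epsilon_2^2\le e^{-W_{22}}$. Take $f_\pm$ as in Lemma~\ref{lem.hel}. Since $g$ is real, $\|f_\pm\|^2=\epsilon_1^2+\epsilon_2^2$. Put
\[
\rho_\pm=\frac{f_\pm f_\pm^*}{1+\epsilon_2^2}\quad\text{if }u=0,\qquad\qquad
\rho_\pm=\frac{\psi_0\psi_0^*+f_\pm f_\pm^*}{1+\epsilon_1^2+\epsilon_2^2}\quad\text{if }u>0 .
\]

\emph{Membership in the class.} Suppose $u=0$, so that $y_1=0$ and $\epsilon_1=1$. By Lemma~\ref{lem.window}(iii) and the one-index form of \eqref{eq.weight}, the unit vectors $f_\pm/\|f_\pm\|$ have $k$-th coefficient at most $e^{-Bk^{r/2}}$ in modulus, for all $k$ and $n$ large. As $(j+k)^{r/2}\le j^{r/2}+k^{r/2}$, we get $\rho_\pm\in\R_1(1,B,r)$.

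Suppose $u>0$. Since $\epsilon_a\epsilon_b\le e^{-W_{ab}}$, \eqref{eq.weight} shows that the entries of $f_\pm f_\pm^*$ are $o(1)e^{-B(j+k)^{r/2}}$, uniformly in $(j,k)$. The entry $(0,0)$ of a state is at most one, so $\rho_\pm\in\R(1,B,r)$. The product of the two non-zero eigenvalues of $\rho_\pm$ is
\[
\frac{\|f_\pm\|^2-|\langle\psi_0,f_\pm\rangle|^2}{(1+\|f_\pm\|^2)^2}\ge(1-o(1))\epsilon_1^2 .
\]
Each eigenvalue is therefore at least $\epsilon_1^2/2$. This exceeds $\lambda_n(u)$ for $n$ large, because $W_{11}=(1-\zeta^2)^rB(2u^2L)^{r/2}$.

\emph{Distances.} Adding a common density to two densities, or dividing both by a number larger than one, does not increase $H^2$. We have $4\gamma(y_1+y_2)^2\ge(1+\zeta/2)^2\log n$. Lemma~\ref{lem.hel}, with $q$ fixed and small enough, thus gives $H^2(\rho_+,\rho_-)=o(1/n)$. On the other hand $\langle g_{-y_1},g_{y_2}\rangle\to0$, so
\[
\|\rho_+-\rho_-\|_2^2\sim8\epsilon_1^2\epsilon_2^2=8e^{-2W_{12}} .
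\]
Letting $\zeta$ decrease to zero proves the first claim of (a).

\emph{The refinement for $r\le2/3$.} Here $g$ has compact support, so $A_q\le e^{c/q^2}$. Use the construction for $u=0$ with $q=L^{-1/3}$, $y_2^2=L+KL^{2/3}$ and $\epsilon_2=c_1e^{-By_2^r}$. For a small constant $c_1$ the states belong to $\R_1(1,B,r)$, by the form of \eqref{eq.weight} valid for $r\le1$. For a large constant $K$, Lemma~\ref{lem.hel} gives $H^2=o(1/n)$. Both $y_2^r$ and $N_0^{r/2}$ equal $L^{r/2}+O(1)$, so $\epsilon_2^2\ge c\,\varphi_n(0)$.

\subsection{The case $r=2$}

Note that $1+4\gamma=1/\eta$. For $k\ge1$, let
\[
A_1=\psi_k\psi_0^*+\psi_0\psi_k^*,\qquad A_2=\sum_{j=0}^k(-1)^j\binom kj\psi_j\psi_j^* .
\]
The identity $\sum_j(-1)^j\binom kjL_j^0(x)=x^k/k!$ gives $F_0A_2=\binom{2k}k^{1/2}\ell_0^{2k}$. The Fourier transform of $\psi_0\psi_m$ at $t\ge0$ is $i^m\ell_0^m(t^2/2)$, and $e^{-(1-\eta)s/2}\ell_0^m(\eta s)=\eta^{m/2}\ell_0^m(s)$. By \eqref{eq.series}, it follows that
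\[
p_{\psi_0\psi_0^*}=\psi_0^2,\qquad p_{A_1}=2\eta^{k/2}\cos(k\phi)\,\psi_0\psi_k,\qquad p_{A_2}=(-\eta)^k\binom{2k}k^{1/2}\psi_0\psi_{2k}.
\]
In both constructions below $\rho_++\rho_-\ge\psi_0\psi_0^*$, so that $H^2\le\int p_{\rho_+-\rho_-}^2/\psi_0^2$.

First let $\rho_\pm$ be the pure states spanned by $\psi_0\pm e^{-Bk}\psi_k$. They lie in $\R_1(1,B,2)$, and their difference is $2e^{-Bk}A_1/(1+e^{-2Bk})$. Thus
\[
H^2\le8(\eta e^{-2B})^k,\qquad\|\rho_+-\rho_-\|_2^2\ge2e^{-2Bk}.
\]
Next let $\epsilon=(1+e^{2B})^{-k}=2^{-k}e^{-B'k}$ and
\[
\rho_\pm=(1-2^{k-1}\epsilon)\psi_0\psi_0^*+\epsilon\sum_{j:\,(-1)^j=\pm1}\binom kj\psi_j\psi_j^* .
\]
These states lie in $\R(1,B,2)$ because $\epsilon\binom kje^{2Bj}\le1$. Their difference is $\epsilon A_2$, so
\[
H^2\le(\eta e^{-B'})^{2k},\qquad\|\rho_+-\rho_-\|_2^2=\epsilon^2\binom{2k}k\ge c\,k^{-1/2}e^{-2B'k}.
\]
In each case, take the smallest $k$ for which the bound on $H^2$ is at most $1/(4n)$.\hfill$\Box$

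\section{Proof of Theorem \ref{th.eta}}\label{app.eta}

For $z>0$ put $F_l^z\rho(x)=e^{(z-1)x/2}F_l\rho(zx)$. By \eqref{eq.G},
\begin{equation}\label{eq.mis}
e^{2\gamma(\beta)x}G_l^{\eta,\rho}(x/\beta)=F_l^{\eta/\beta}\rho(x).
\end{equation}
For $z\le1$, the photon loss channel \cite{Leo}
\begin{equation}\label{eq.loss}
\mathcal L_z\rho=z^{\ba^*\ba/2}\Big(\sum_{m\ge0}\frac{(1-z)^m}{m!}\,\ba^m\rho\,\ba^{*m}\Big)z^{\ba^*\ba/2}
\end{equation}
maps states to states. Ideal QHT on $\mathcal L_z\rho$ has the same law as QHT on $\rho$ with efficiency $z$, that is, $F\mathcal L_z\rho=F^z\rho$. Hence $G^{\beta,\sigma}=G^{\beta',\mathcal L_{\beta/\beta'}\sigma}$ for $\beta\le\beta'\le1$. In particular, if $\beta$ is compatible, so is every $\beta'\in[\beta,1]$.

\paragraph{a) Estimation of $\eta$.} Each summand of $\hat G$ has norm $\|\cdot\|_*$ at most $\sqrt3$. As in Lemma~\ref{lem.dev}, $\|\hat G-G^{\eta,\rho}\|_*<t_n$ with probability at least $1-\varepsilon$. We work on this event, where $\hat\eta\le\eta$.

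Let $v$ be as in \eqref{eq.Z} and let $U_l=\overline{F_l(vv^*)}$. It vanishes for $|l|>d$. Otherwise it is $e^{-x/2}$ times a polynomial in $\sqrt x$ whose degree and coefficients are bounded in terms of $d$. Put
\[
h(z)=\sum_l\int_0^\infty U_l\,F_l^z\rho=\frac1z\sum_l\int_0^\infty U_l(x/z)\,e^{(z-1)x/(2z)}F_l\rho(x)\,dx .
\]
The last integrand contains the factor $e^{(z-2)x/(2z)}$, and $|F_l\rho|\le1$. So $h$ is twice differentiable on $[1/2,3/2]$, with $|h''|\le c$. It is real, because $F_{-l}A=\overline{F_lA}$ for self-adjoint $A$. For $z\le1$ we have $h(z)=\langle v,(\mathcal L_z\rho)v\rangle$. Differentiating \eqref{eq.loss} entrywise at $z=1$ and using $\rho v=0$, we find
\[
h(1)=0,\qquad h'(1)=-\langle\ba^*v,\rho\,\ba^*v\rangle\le-\mu .
\]
Let $z=1+K/\sqrt n$ and $\beta=\eta/z$. Suppose that $\beta$ is compatible, with state $\sigma$. Then $\|G^{\beta,\sigma}-G^{\eta,\rho}\|_*\le2t_n$, and by \eqref{eq.mis}
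\[
\langle v,\sigma v\rangle-h(z)=\sum_{|l|\le d}\int_0^\infty U_l(x)\,e^{2\gamma(\beta)x}\big(G_l^{\beta,\sigma}-G_l^{\eta,\rho}\big)(x/\beta)\,dx .
\]
For $n$ large, $\beta\ge(\eta+1/2)/2$, so $2\gamma(\beta)$ is bounded by a constant smaller than $1/2$. By Cauchy--Schwarz the right-hand side is at most $c\,t_n$, with $c$ independent of $K$. Since $\sigma\ge0$,
\[
-c\,t_n\le h(z)\le-\mu K/\sqrt n+cK^2/n .
\]
This is false for a large constant $K$ and $n$ large. So $\beta$ is not compatible, and neither is any smaller value. Hence $1\le\eta/\hat\eta\le1+K/\sqrt n$.

\paragraph{b) The plug-in estimator.} Condition on the first sample and let $z=\eta/\hat\eta$. The quantities $\hat F$, $\kappa_N$, $\delta_N$ and $w_J$ are now computed with $\hat\eta$. By \eqref{eq.mis}, $\E\hat F=F^z\rho$, and the deviation bound of Lemma~\ref{lem.dev} holds around this mean. Parseval's identity for \eqref{eq.series} gives
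\[
\sum_l|F_l\rho(zx)-F_l\rho(x)|^2\le2x(\sqrt z-1)^2\,\E X^2,\qquad \E X^2=\sum_j(j+\tfrac12)\rho_{j,j}\le c .
\]
Also $\sum_l\int|F_l\rho(zx)|^2dx\le1$. So, for $N\le\sqrt n$,
\[
|F^z\rho-F\rho|_N\le e^{(z-1)N/2}-1+c(z-1)N\le cN/\sqrt n .
\]
As $\kappa_N\ge2N^2$, this is smaller than $\sqrt{\kappa_N\log\log n/n}$ for $n$ large. Therefore $\rho\in\D$ with conditional probability at least $1-\varepsilon$, and Appendix~\ref{app.det} applies. Since $0\le\gamma(\hat\eta)-\gamma\le c/\sqrt n$, the values of $\delta_N$ and $w_J$ for $(J,N)\in\mathcal I$ are at most a constant times those computed with $\eta$. Proposition~\ref{prop} thus holds with a larger constant, and Appendix~\ref{app.up} gives the rates.

\paragraph{c) States of finite rank.} Suppose that $f$ lies in the range of $\rho$ and $\ba f$ does not. A basis of the range together with $\ba f$ is linearly independent. It remains so after projection onto $\operatorname{span}(\psi_0,\dots,\psi_d)$ for $d$ large. This span therefore contains a unit vector $v$ that is orthogonal to the range but not to $\ba f$. Then $\rho v=0$ and $\langle\ba^*v,f\rangle\ne0$, which gives \eqref{eq.Z}.

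If the range is stable under $\ba$, the bracket in \eqref{eq.loss} has the same range as $\rho$, so $\mathcal L_z\rho$ has the same rank as $\rho$. For $z\in(\eta,1)$, the pairs $(\rho,\eta)$ and $(\mathcal L_z\rho,\eta/z)$ give the same law of the data.\hfill$\Box$

\section{Technical lemmas}

\begin{lemma}\label{lem.tail}
For fixed $p,q\ge0$ and $D>0$, and for all $M\ge1$,
\[
\sum_{m>M}m^p(m-M)^qe^{-Dm^{r/2}}\le c\,M^{p+(q+1)(1-r/2)}e^{-DM^{r/2}} .
\]
\end{lemma}

\begin{proof}
Group the integers $m>M$ according to $i=\lfloor m^{r/2}-M^{r/2}\rfloor$. In group $i$, both $m-M$ and the number of terms are at most $c(1+i)^{2/r}M^{1-r/2}$. Moreover $m\le c(1+i)^{2/r}M$, and the exponential is at most $e^{-DM^{r/2}}e^{-Di}$. Sum over $i\ge0$.
\end{proof}

\begin{lemma}\label{lem.window}
Let $r<2$ and $B>0$. There exist $\nu\in(r,2)$ and a real unit vector $g$ such that:
\begin{itemize}
\item[(i)] $\int g(x)^2e^{Kx^2}dx<\infty$ for all $K$, and $g$ has compact support if $r<1$;
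\item[(ii)] $|\langle\psi_k,g_y\rangle|\le c\exp\{-|\sqrt k-|y||^\nu/c\}$ for all $k\ge0$ and $y\in\mathbb R$;
\item[(iii)] $|\langle\psi_k,g\rangle|\le\frac12e^{-Bk^{r/2}}$ for all $k\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\nu\in(r,1)$ if $r<1$, and $\nu\in(r,2)$ otherwise. The Gelfand--Shilov spaces $S_0^{1/\nu}$ for $\nu<1$ and $S_{1-1/\nu}^{1/\nu}$ for $\nu>1$ are non-trivial \cite[Chapter~IV, \S8]{GS}. This provides a non-zero function $h(x)=\int e^{ipx}\hat h(p)\,dp$ with $|\hat h(p)|\le ce^{-|p|^\nu/c}$. It has compact support in the first case. In the second case $|h(x)|\le c\exp\{-|x|^{\nu/(\nu-1)}/c\}$, and $\nu/(\nu-1)>2$. After translating, multiplying by a scalar and taking the real part, we may assume that $h$ is real and $h(0)=1$.

For $\zeta\in(0,1]$ put $g^\zeta(x)=\psi_0(x)h(\zeta x)$. This function satisfies (i). Its translate $g_y^\zeta$ is the integral against $\hat h(p)\,dp$ of the coherent vectors $e_{y+i\zeta p/\sqrt2}$, each multiplied by a phase. From $k!\ge(k/e)^k$ and $\log x\le x-1$ we get
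\[
|\langle\psi_k,e_\alpha\rangle|\le e^{-(\sqrt k-|\alpha|)^2/2}.
\]
Splitting the integral at $|p|=|\sqrt k-|y||/2$ gives (ii), uniformly in $\zeta$.

As $\zeta\to0$, $g^\zeta\to\psi_0$ in $\mathbb L_2$, so each coefficient of index $k\ge1$ tends to zero. Together with (ii) at $y=0$ and $\nu>r$, this yields $\sup_{k\ge1}e^{Bk^{r/2}}|\langle\psi_k,g^\zeta\rangle|\to0$. Take $g=g^\zeta/\|g^\zeta\|$ with $\zeta$ small.
\end{proof}

\end{document}
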